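\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{runningexample}{\medskip\noindent\textbf{Running Example.}\ \itshape}{\par\medskip}
\newcommand{\B}{\mathcal B}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\Part}[1]{\medskip\noindent\underline{Part #1.}}
\DeclareMathOperator{\avg}{avg}

\title{Manipulation Testing in Boundary Discontinuity Designs\\ When the Boundary Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest manipulation that can be detected in a boundary discontinuity design when the researcher sees who was treated but does not know the assignment rule. Suppose that the $d$-dimensional running variable has an $s$-H\"older log-density on each side of the boundary, with $1/2\le s\le1$. We show that a density jump of size $\eps$ on a portion of the boundary of width $\ell$ is detectable if and only if, up to constants,
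\[
n\,\eps^{2+1/s}\,\ell^{d-1}\min\{1,\eps^{1/s}/\delta_n\}^{d+1}~\ge~\log(e/\ell).
\]
Here $\delta_n$ is the precision with which the boundary can be estimated: $n^{-1/d}$ for boundaries of general shape, and $n^{-\beta/(\beta+d-1)}$ for $\beta$-smooth graphs. A test based on close pairs of observations attains this threshold at all locations and widths at once. It controls size in finite samples for every measurable assignment rule. In particular, manipulation can be detected inside a layer that is much thinner than the error of any estimate of the boundary.
\end{abstract}

\section{Introduction}

This paper derives the minimax detection threshold for manipulation in a boundary discontinuity design (BDD) whose boundary is unknown. In a BDD, a unit is treated when its running variable $Z\in\mathbb R^d$ falls in a certain region. Following Lee (2008) and McCrary (2008), a jump in the density of $Z$ across the boundary $\B$ of that region is taken as evidence that units sort into or out of treatment.

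Bugni, Crippa, and Restrepo (2026), henceforth BCR, test for such a jump along boundaries of general shape. They take the $q$ observations nearest to $\B$, project them onto $\B$, and check whether the side indicators look like fair coins within clusters of projections. They prove asymptotic size control for fixed $q$, and use simulations to study power against localized, widespread, and offsetting manipulation. The appeal of their approach is that it avoids multivariate smoothing, and with it the curse of dimensionality.

That advantage rests on very precise knowledge of $\B$, since the selected observations lie within a distance of order $q/n$ of it. The precision is hardest to obtain for the complex rules that motivate the test. A lender, a hospital, or an agency may release its inputs and decisions but withhold its formula. The boundary must then be learned from the decisions, and in general this can be done only to precision $n^{-1/d}$. This raises two questions. Can manipulation still be tested? And how much of the escape from dimensionality is owed to knowing the boundary?

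We answer both. Our test uses only the running variables and the treatment indicators, and it has level $\alpha$ in finite samples with no condition on the boundary. We find the jumps that it detects and prove that no test detects smaller ones, up to constant factors. For example, take a Lipschitz log-density, a boundary of general shape, and manipulation on a fixed portion of the boundary. The smallest detectable jump has order
\begin{equation}\label{eq:headline}
n^{-1/3}\quad\text{if } d\le3,\qquad\qquad n^{-\frac{2d+1}{d(d+4)}}\quad\text{if } d\ge3 .
\end{equation}
The first rate is that of a scalar design with a known cutoff. The second is the unexpected one. A Lipschitz density can imitate a jump of size $\eps$ everywhere outside a layer of thickness of order $\eps$. One might therefore guess that jumps smaller than $n^{-1/d}$ are invisible, because the layer that reveals them cannot be found. The guess is wrong, and for large $d$ the correct exponent is almost twice as large.

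The information comes from pairs of observations that are unusually close to each other. Such a pair probes the density at the scale of its own separation, even though we cannot tell whether it lies next to $\B$. Our test adds up a sign computed from each pair. The harder half of the paper shows that no other configuration of observations, with any number of points, is more informative in order of magnitude.

Section \ref{sec:lit} reviews earlier work. Section \ref{sec:test} describes the problem and the test. Section \ref{sec:results} states the assumptions and the results, and Section \ref{sec:concl} concludes. All proofs are in Appendix \ref{sec:proofs}.

\subsection{Related Literature}\label{sec:lit}

Manipulation tests for a scalar running variable include McCrary (2008), Cattaneo, Jansson, and Ma (2020), Bugni and Canay (2021), and Firmin (2026). For BDDs, which are surveyed by Cattaneo, Titiunik, and Yu (2025), Crippa (2025) treats rectangular rules, Samiahulin (2026) combines estimated signs of the jump with the signed distance to $\B$, and BCR use the procedure described above. All of these tests take the cutoff or boundary as given. Bugni, Canay, and Kim (2026) let the number of nearest observations grow, again around a known point. Chen and Gao (2026) show that integrals over a known hypersurface can be estimated at the scalar rate $n^{-s/(2s+1)}$, which is the first rate in \eqref{eq:headline}. From BCR we take the null hypothesis, the forms of manipulation to be detected, and the size and thickness conditions on the boundary.

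Porter and Yu (2015) study treatment effects with an unknown scalar cutoff. That cutoff can be estimated at rate $1/n$, so the difficulty addressed here does not arise. Gunsilius and Van Dijcke (2023) estimate regression functions with unknown discontinuity sets. Narita and Yata (2021) study assignment by an algorithm that the researcher is able to run. The rates for estimating a boundary are due to Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). We know of no earlier detection threshold for manipulation with an unknown boundary.

Several of our tools are borrowed. The critical values allow for worst-case bias, as in Armstrong and Koles\'ar (2018), and depend on the scale, as in D\"umbgen and Spokoiny (2001). The use of pairs closer than the typical spacing of the data is familiar from the estimation of nonlinear functionals (Bickel and Ritov, 1988; Robins et al., 2009). The lower bound starts from the mixture method of Ingster and Suslina (2003). Its new ingredient is Lemma \ref{lem:block}, which bounds the information that remains after averaging over all boundaries compatible with the observed treatment indicators.

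\section{The Test}\label{sec:test}

\subsection{Setup}

We observe an i.i.d.\ sample $\{(Z_i,T_i)\}_{i=1}^n$, where $Z_i\in\mathbb R^d$, $d\ge2$, and $T_i=T(Z_i)$ for an unknown Borel rule $T:\mathbb R^d\to\{0,1\}$. We call $\sigma_i=2T_i-1$ the \emph{label} of observation $i$ and write $m=d-1$. The analysis concerns a study region, normalized to $\Z=(0,1)^d$, on which $Z_i$ has density $f$. Observations outside $\Z$ are ignored, and their distribution is unrestricted.

Let $\B$ be the part of the topological boundary of $\{T=1\}$ that lies in $\Z$. For $b\in\B$, define
\[
f_t(b)=\lim_{z\to b,\,T(z)=t}f(z),\qquad J(b)=f_1(b)-f_0(b).
\]
These limits exist under Assumption \ref{ass:density} below. The null hypothesis is
\begin{equation}\label{eq:H0}
H_0:~J(b)=0\ \text{ for every } b\in\B .
\end{equation}

\begin{runningexample}
An agency rates schools on $d$ scores and intervenes in those that fail an undisclosed standard. Raising a score never turns a pass into a failure. The researcher sees the scores and the list of failing schools. The school accountability rule examined by BCR, which has $d=7$, would be of this kind had it not been published.
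\end{runningexample}

\subsection{Testing procedure}

The researcher chooses a level $\alpha\in(0,1)$ and the smoothness parameters $(s,L)$ of the density. The test has two versions. The \emph{general version} presumes nothing about the boundary, and for it we set $\beta=1$. The \emph{smooth version} is tuned to boundaries that are graphs of functions in $\Gamma_\beta$, for a given $\beta\ge1$. Here $\Gamma_\beta$ is the set of functions $\gamma:[0,1]^m\to[1/4,3/4]$ whose derivatives up to order $p=\lceil\beta\rceil-1$ are bounded by a constant $R$, and whose derivatives of order $p$ are $(\beta-p)$-H\"older with constant $R$.

Set
\[
\delta_n=n^{-\beta/(\beta+m)},\qquad \ell_n=(\log n/n)^{1/(2s+d)} .
\]
For $\ell\in(0,1]$, let $h_n(\ell)$ be the solution $h$ of
\begin{equation}\label{eq:h}
n\,h^{2s+1}\,\ell^{m}\min\{1,h/\delta_n\}^{d+1}~=~\log(e/\ell).
\end{equation}
For a cube $V$, we write $2V$ and $3V$ for its concentric dilations.

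\subsubsection*{Step 1: Selection}

The first $\lfloor n/2\rfloor$ observations form the \emph{pilot sample}, and the others form the \emph{main sample}. The pilot sample selects regions that may contain the boundary. A \emph{cell} is a set $Q=Q^-\cup Q^+\subset\Z$, where $Q^+$ is a disjoint translate of $Q^-$ by a distance $h$ along a coordinate axis. A \emph{layer} is a finite family of disjoint cells with the same $h$.

For every $\ell\in\{1,\frac12,\frac14,\dots\}$ with $\ell\ge\ell_n$ and every $K\in\{1,2,4,\dots\}$, put $h=h_n(\ell)$ and $\Delta=\max\{h,\delta_n\}$, and form the following layers.

\emph{General version.} Divide $\mathbb R^d$ into a grid of half-open cubes of side $h$. A choice of axis and of parity matches adjacent cubes into cells, which gives $2d$ tilings. For each tiling and each dyadic cube $V\subset[0,1]^d$ of side $\ell$, the layer consists of the cells inside $3V\cap\Z$ that have pilot observations of both labels within distance $K\Delta$.

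\emph{Smooth version.} Write $z=(x,y)\in\mathbb R^m\times\mathbb R$. Let $\hat\gamma$ be the first element of a fixed sequence, dense in $\Gamma_\beta$ for the uniform norm, such that $\one\{y\ge\hat\gamma(x)\}$ classifies the pilot sample correctly. If there is none, let $\hat\gamma=1/2$. Let $w$ be the largest power of two not exceeding $\min\{\Delta^{1/\beta},\ell\}$, and let $r$ be the largest power of two not exceeding $wh/\Delta$. For each dyadic cube $W\subset[0,1]^m$ of side $\ell$ and each parity, the layer consists of the cells
\begin{equation}\label{eq:cell}
\{(x,y):~x\in D,\ (j-1)h\le y-\hat\gamma(x)<(j+1)h\}
\end{equation}
that lie in $\Z$. Here $D$ is an open dyadic subcube of $W$ of side $r$, and $j$ is an integer of the given parity with $|j|h\le K\Delta$. The halves $Q^\pm$ are separated by the surface $y=\hat\gamma(x)+jh$.

In either version, there are at most $2d\ell^{-d}$ layers for each $(\ell,K)$.

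\subsubsection*{Step 2: Pairing}

Fix a layer. In each cell, list the main-sample observations in sample order, and pair the first with the second, the third with the fourth, and so on. Set $u_i=\pm1$ according to whether $Z_i\in Q^\pm$. Let $N$ be the number of pairs in the layer, and let $N^{\ne}$ be the number of pairs whose labels differ.

\subsubsection*{Step 3: Testing}

For each layer, compute
\[
S~=\sum_{\text{pairs }(i,k),\ i<k}\sigma_i\,u_i\,u_k .
\]
A pair contributes the label of its first member if both members lie in the same half of the cell, and the opposite sign otherwise. Suppose that the density jumps upward on the treated side. In a cell that straddles $\B$, the more treated half is then also the more crowded half, and the contribution has positive mean.

Let $\kappa=Lh^s$ and $\alpha_{\ell,K}=\alpha\,\ell^{d+1}/(8dK)$. The test $\phi_n$ rejects $H_0$ if, in at least one layer,
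\begin{equation}\label{eq:reject}
|S|~>~2\kappa N^{\ne}+\kappa^2N+(1+\kappa)\sqrt{2N\log(2/\alpha_{\ell,K})}.
\end{equation}
The first two terms allow for bias. It is essential that a pair with equal labels is charged $\kappa^2$ and not $\kappa$, because most of the selected cells may miss the boundary.

\section{Assumptions and main results}\label{sec:results}

\subsection{Assumptions}

Fix $s\in[1/2,1]$, $L>0$, and $R\ge10$. Size control requires only the first assumption.

\begin{assumption}\label{ass:density}
The density $f$ is positive on $\Z$, and $|\log f(z)-\log f(z')|\le L|z-z'|^s$ for all $z,z'\in\Z$ with $T(z)=T(z')$.
\end{assumption}

Some quantitative restriction of this kind is needed for a test with uniform size control to have power; see Kamat (2018) and Bertanha and Moreira (2020). The second assumption is used to study power.

\begin{assumption}\label{ass:shape}
We have $1/R\le f\le R$ on $\Z$, and one of the following holds.
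\begin{enumerate}[{\rm (a)}]
\item {\rm(General shape.)} In every ball contained in $\Z$ and centered on $\B$, each of $\{T=0\}$ and $\{T=1\}$ fills at least a fraction $1/R$ of the volume. The part of $\B$ in such a ball has Hausdorff measure $\mathcal H^m$ at most $Rt^m$, where $t$ is the radius.
\item {\rm(Smooth graph.)} $T(x,y)=\one\{y\ge\gamma(x)\}$ on $\Z$ for some $\gamma\in\Gamma_\beta$.
\end{enumerate}
\end{assumption}

Case (a) combines the thickness condition of BCR with a uniform form of their condition on the size of $\B$. It drops their differentiability condition. The boundary may have corners and several components, and need not be a graph. From now on we fix one of the two cases. Case (a) goes with $\beta=1$ and the general version of the test, and case (b) goes with the smooth version.

Let $\mathbf P_0$ be the set of all designs that satisfy Assumption \ref{ass:density} and $H_0$. For $\eps>0$ and $\ell\le1/2$, let $\mathbf P_1(\eps,\ell)$ be the set of designs that satisfy Assumption \ref{ass:density} and the chosen case of Assumption \ref{ass:shape}, and for which there is a cube $V$ of side $\ell$, with $2V\subset[0,1]^d$, such that
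\begin{equation}\label{eq:alt}
J\text{ does not change sign on }\B\cap2V,\qquad \mathcal H^m\{b\in\B\cap V:|J(b)|\ge\eps\}\ge\ell^m/2 .
\end{equation}
Small $\ell$ describes localized manipulation, and large $\ell$ describes widespread manipulation. The sign of $J$ is unrestricted outside $2V$, so offsetting manipulation is included.

\begin{runningexample}
Under a monotone rule, the open orthants above and below a boundary point carry opposite labels. Each label therefore fills at least a fraction $2^{-d}$ of a ball centered on $\B$, and $\B$ is a Lipschitz graph in the direction $(1,\dots,1)$. Hence every monotone rule satisfies the conditions in case (a), with a constant that depends only on $d$.
\end{runningexample}

\subsection{Properties of the test}

The first result places no restriction on the boundary, which may be fractal or may even have positive volume.

\begin{theorem}[Finite-sample validity]\label{thm:size}
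For both versions of the test, every $n\ge2$, and every design in $\mathbf P_0$, we have $E[\phi_n]\le\alpha$.
\end{theorem}

The next two theorems form our main result. They show that the detection threshold is $\eps_n(\ell)=h_n(\ell)^s$, that is,
\begin{equation}\label{eq:rate}
\eps_n(\ell)~=~\max\left\{\left(\frac{\log(e/\ell)}{n\ell^{m}}\right)^{\frac{s}{2s+1}},\ \left(\frac{\delta_n^{\,d+1}\log(e/\ell)}{n\ell^{m}}\right)^{\frac{s}{2s+d+2}}\right\}.
\end{equation}
The constants in both theorems depend only on $(d,s,\beta,L,R,\alpha,\xi)$.

\begin{theorem}[Power]\label{thm:power}
For every $\xi\in(0,1)$ there is $C_*<\infty$ such that, for all $n\ge C_*$ and all $\ell\in[C_*\ell_n,1/2]$,
\[
\inf_{\mathbf P_1(C_*\eps_n(\ell),\,\ell)}E[\phi_n]~\ge~1-\xi .
\]
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
For every $\xi\in(0,1)$ there is $c_*>0$ such that the following holds for all $n\ge1/c_*$ and all $\ell\in[\ell_n,1/2]$. Every test $\phi$ based on $\{(Z_i,T_i)\}_{i=1}^n$ that has level $\alpha$ over $\mathbf P_0$ satisfies
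\[
\inf_{\mathbf P_1(c_*\eps_n(\ell),\,\ell)}E[\phi]~\le~\alpha+\xi .
\]
This remains true if $\phi$ is required to have level $\alpha$ only when $f\equiv1$ and Assumption \ref{ass:shape} holds.
\end{theorem}

The competing test in Theorem \ref{thm:lower} may depend on $\ell$, whereas $\phi_n$ does not. Adapting to the width of the manipulated region therefore costs at most a constant factor.

\begin{remark}[Consistency]
The proof of Theorem \ref{thm:power} is unchanged if the fraction $1/2$ in \eqref{eq:alt} is replaced by any positive constant. The function $J$ is continuous on $\B$, and every relatively open nonempty part of $\B$ has positive $\mathcal H^m$-measure under Assumption \ref{ass:shape}. Hence $\phi_n$ is consistent against every fixed violation of $H_0$ that satisfies the two assumptions.
\end{remark}

\subsection{Discussion}

The exponent $d+1$ in \eqref{eq:h} has the following interpretation. A jump of size $\eps=h^s$ can be told from a continuous transition only within distance $h$ of the boundary. About $nh\ell^m$ observations lie there. If $h<\delta_n$, only a fraction $(h/\delta_n)^d$ of them have a partner in their cell. The resulting pairs are mixed with $\delta_n/h$ times as many pairs from cells that miss the boundary, which costs one more power of $h/\delta_n$.

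It is tempting to avoid this last loss by keeping only the pairs with different labels, since those pairs are certain to straddle $\B$. However, their frequency depends on the product $f_0f_1$, which a symmetric jump leaves unchanged to first order. Theorem \ref{thm:lower} shows that no other device avoids the loss either.

The first term in \eqref{eq:rate} does not involve $\delta_n$, and the proof of Theorem \ref{thm:lower} shows that it cannot be improved even if $\B$ is a known hyperplane. For fixed $\ell$, the second term is of larger order when $m>2s\beta$. In that range,
\[
\big(h_n(\ell)/\delta_n\big)^{2s+d+2}~\asymp~\delta_n^{\,m/\beta-2s}~\to~0 .
\]
The test then works in a layer that is thinner than the estimation error of the boundary by a power of $n$.

\begin{runningexample}
Take $d=7$, $s=1$, and fixed $\ell$. With a published linear rule, the threshold would be $n^{-1/3}$. A monotone rule that is not published can be located only to precision $n^{-1/7}$. The general version of the test nevertheless detects jumps of order $n^{-15/77}$.
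\end{runningexample}

\section{Conclusions and future research}\label{sec:concl}

Manipulation in a BDD can be tested without knowing the assignment rule. Size control needs no geometric assumption, and \eqref{eq:rate} gives the order of the smallest detectable jump as a function of the dimension, the smoothness of the boundary, and the width of the manipulated region.

Several questions remain. We have not optimized constants or studied the test by simulation, and the critical values in \eqref{eq:reject} are conservative. Our results cover $s\in[1/2,1]$. For smaller $s$ the second-order bias $\kappa^2N$ can matter, and for larger $s$ a jump must also be distinguished from a kink. Finally, we take $\beta$ as given. A wrong choice does not affect size, but we have not determined the cost of adapting to it.

\appendix
\section{Proofs}\label{sec:proofs}

Throughout, $c$ and $C$ are positive constants that depend only on $(d,s,\beta,L,R,\alpha,\xi)$ and may change from line to line. They do not depend on $C_*$ or $c_*$, which are chosen last. We write $a\asymp b$ if $ca\le b\le Ca$, and $\avg_D$ for the Lebesgue average over $D$. For a cell $Q$, let
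\[
A_Q=E[\sigma_iu_i\mid Z_i\in Q],\qquad B_Q=E[u_i\mid Z_i\in Q],\qquad \pi_Q=P(T_i=1\mid Z_i\in Q).
\]
For a pair $(i,k)$, let $X^\pm_{ik}=\pm\sigma_iu_iu_k-2\kappa\one\{T_i\ne T_k\}-\kappa^2$. Fix a layer, and condition on the pilot sample and on the cell, if any, that contains each main-sample observation. The pairs are then fixed and independent, and a pair in $Q$ has
\begin{equation}\label{eq:mean}
E[X_{ik}^\pm]~=~\mu_Q^\pm~:=~\pm A_QB_Q-4\kappa\pi_Q(1-\pi_Q)-\kappa^2 .
\end{equation}

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{thm:size}]
If $z,z'\in\Z$ have different labels, the segment between them contains a point $b\in\B$. Compare each of $f(z)$ and $f(z')$ with $f_0(b)=f_1(b)$. This shows that $|\log f(z)-\log f(z')|\le2L|z-z'|^s$ on all of $\Z$.

Since $Q^+$ is a translate of $Q^-$, the ratio of their probabilities lies in $[e^{-2\kappa},e^{2\kappa}]$. Thus $|B_Q|\le\tanh\kappa\le\kappa$. Replacing $\sigma_i$ by the more likely label in $Q$ gives
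\[
|A_Q|~\le~|B_Q|+2\min\{\pi_Q,1-\pi_Q\}~\le~\kappa+4\pi_Q(1-\pi_Q).
\]
By \eqref{eq:mean}, $\mu_Q^\pm\le0$. Each $X^\pm_{ik}$ lies in an interval of length $2+2\kappa$. Hoeffding's inequality, applied to each sign, shows that \eqref{eq:reject} has probability at most $\alpha_{\ell,K}$. Finally, $\sum_{\ell,K}2d\ell^{-d}\alpha_{\ell,K}=\frac\alpha4\sum_{\ell,K}\ell/K\le\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Let $\eps=C_*\eps_n(\ell)$. We treat the case $J\ge0$ on $\B\cap2V$. In the other case, use $X^-_{ik}$ in place of $X^+_{ik}$. Condition on a pilot sample for which Lemma \ref{lem:layer} provides a layer, and adopt the notation of that lemma. Let $X$ be the sum of $X^+_{ik}$ over the pairs in this layer.

Let $N_Q$ be the number of pairs in $Q$. It is the integer part of half a binomial variable whose mean has order $nhr^m$. Hence $E[N_Q]\asymp v:=nhr^m\min\{1,nhr^m\}$. By Lemma \ref{lem:layer}(a),
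\[
vU~\asymp~q~:=~nh(\ell')^m(h/\Delta)^d .
\]
A cell that misses $\B$ is connected, so it has a single label. For such a cell, $|A_Q|=|B_Q|\le\kappa$ and $\mu_Q^+\ge-2\kappa^2$. Therefore
\[
E[X]~\overset{(1)}{\ge}~vU\,(c\eps-C\kappa-C\kappa^2\Delta/h)~\overset{(2)}{\ge}~c\,\eps q,\qquad\quad E[N]~\overset{(3)}{\le}~Cq\Delta/h,
\]
where (1) and (3) follow from Lemma \ref{lem:layer}(b)--(c). Step (2) holds for large $C_*$ by Lemma \ref{lem:scales}(c) and the bound $h^s\le C\eps_n(\ell)$, which follows from \eqref{eq:rate} and $\ell'\asymp\ell$.

Next we bound the variance. Given the cell memberships, $X$ has variance at most $CN$ and mean $\sum_QN_Q\mu^+_Q$. Deleting an observation changes this mean by at most $C$, and changes it only if the observation lies in a cell with an even count. There are at most $2N$ such observations. The Efron--Stein inequality thus bounds the variance of the conditional mean by $CE[N]$, and so $\mathrm{Var}(X)\le Cq\Delta/h$.

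By \eqref{eq:h},
\[
\frac{(\eps q)^2}{q\Delta/h}~=~\frac{\eps^2}{h^{2s}}\log(e/\ell')~\ge~c\,C_*^2\log(e/\ell').
\]
Also, $\log(2/\alpha_{\ell',K})\le C\log(e/\ell')$ because $K\le C$. For large $C_*$, the inequalities of Chebyshev and Markov give
\[
X~>~E[X]/2~>~(1+\kappa)\sqrt{2N\log(2/\alpha_{\ell',K})}
\]
with probability at least $1-\xi/2$. This event implies \eqref{eq:reject}. The pilot sample provides the layer with probability at least $1-\xi/2$, and the theorem follows.
\end{proof}

The proof of Theorem \ref{thm:lower} assembles a random boundary from independent blocks, which we now construct. Fix $\chi,\bar\chi\in C_c^\infty((0,1)^m)$ with values in $[0,1]$, such that $\chi=1$ on a set of volume at least $3/4$ and $\bar\chi=1$ on the support of $\chi$. Fix an even function $\Psi$, supported in $[-1,1]$ and smooth on $[0,\infty)$, such that
\begin{equation}\label{eq:Psi}
\Psi(0)=0,\qquad\Psi'(0+)=1,\qquad\int_0^1\Psi(t)\,t^j\,dt=0\quad(j=0,\dots,m).
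\end{equation}
The moment conditions can be met by adding bumps supported in $(1/2,1)$. Let $\psi=\Psi'$, with $\psi(0)=1$. Away from the origin $\psi$ is odd, and at the origin it jumps by $2$.

Let $\varsigma=\xi/6$, and put $c_a=\varsigma2^{-m-|a|}$ for multi-indices $a\in\{0,1,\dots\}^m$, so that $\sum_ac_a=\varsigma$. Let $\theta=(\theta_a)$ have independent coordinates, each uniform on $[-1,1]$. Fix a smooth $\rho_0:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. For $\eta\in(0,1/2]$, define
\[
G_\theta(x)=-\bar\chi(x)\sum_ac_a\theta_ax^a,\qquad
\rho(\theta)=\prod_a\rho_0\Big(\frac{1-|\theta_a|}{c_a}\Big),\qquad
\zeta_\theta(x,y)=\rho(\theta)\chi(x)\,\psi\Big(\frac{y-G_\theta(x)}{\eta}\Big).
\]
Then $|G_\theta|\le1/2$, each derivative of $G_\theta$ is bounded uniformly in $\theta$, and $P(\rho(\theta)\ne1)\le\varsigma$. Moreover, $\int_{-1}^1\zeta_\theta(x,y)\,dy=0$.

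In the \emph{block experiment}, we observe a Poisson process on $[0,1]^m\times[-1,1]$ with intensity $\nu(1+\eps\zeta_\theta)$. Each point is labeled by the sign of $y-G_\theta(x)$, and $\theta$ is not observed. Let $\mathsf Q_\eps$ be the law of the labeled points, averaged over $\theta$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h=h_n(\ell)$ and $\eps=c_*h^s$. We may work with a Poisson number of observations with mean $2n$, applying $\phi$ to the first $n$ of them and accepting if there are fewer. This preserves the level and changes the power by $o(1)$. Choose $M\ge(4\ell)^{-m}$ cubes $W_1,\dots,W_M\subset[1/4,3/4]^m$ of side $\ell$ with disjoint interiors. Let $c_1\le1/4$ be a small constant, fixed in Part 2.

In each of two cases, we construct one prior on the null and $M$ priors on the alternative. Their likelihood ratios $\Lambda_1,\dots,\Lambda_M$ will be independent under the null prior and will satisfy
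\begin{equation}\label{eq:second}
\log E[\Lambda_j^2]~\le~Cc_*^2\log(e/\ell).
\end{equation}

\Part{1} Suppose that $h>c_1\delta_n/2$. Take the boundary $y=1/2$ and the null density $f\equiv1$. The $j$th alternative has density $1+\eps\chi((x-x_j)/\ell)\,\psi((y-1/2)/h)$, where $x_j$ is the lower corner of $W_j$. Then $\log E[\Lambda_j^2]\le Cn\eps^2h\ell^m$, and \eqref{eq:second} follows from \eqref{eq:h}.

\Part{2} Suppose that $h\le c_1\delta_n/2$. By Lemma \ref{lem:scales}(d), $m\ge2$, and we can divide each $W_j$ into cubes of a common side $w\in[\delta_n^{1/\beta}/2,\delta_n^{1/\beta}]$. Give each cube its own independent copy of $\theta$. On the cube with lower corner $x_0$, let
\[
\gamma(x)=1/2+c_1\delta_n\,G_\theta((x-x_0)/w),
\]
and let $\gamma=1/2$ elsewhere. For $1\le j\le\lceil\beta\rceil$, the derivatives of $\gamma$ of order $j$ are at most $Cc_1\delta_nw^{-j}$. For small $c_1$ it follows that $\gamma\in\Gamma_\beta$. The slope of $\gamma$ is also small, so the conditions in Assumption \ref{ass:shape}(a) hold, because $R\ge10$ and unit balls have volume less than $6$ in every dimension.

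The null prior uses this random boundary and $f\equiv1$. The $j$th alternative prior uses the same random boundary. Over each cube in $W_j$ it sets
\[
f(x,y)=1+\eps\,\zeta_\theta\Big(\frac{x-x_0}{w},\frac{y-1/2}{c_1\delta_n}\Big),\qquad\eta=\frac{h}{c_1\delta_n},
\]
and elsewhere it sets $f=1$. After rescaling, the data with $|y-1/2|\le c_1\delta_n$ over the different cubes are independent block experiments with $\nu=2nc_1\delta_nw^m\le2c_1$. The remaining data are independent of the blocks and have the same law under all the priors.

Take $c_1$ small enough for Lemma \ref{lem:block} to apply. Since $s\ge1/2$, we have $\eps^2\le h\le\eta$, and so
\[
\log E[\Lambda_j^2]~\le~C(\ell/w)^m\eps^2\eta^{d+2}~\le~Cc_*^2\,h^{2s}\,n\delta_n\ell^m\,(h/\delta_n)^{d+2}.
\]
By \eqref{eq:h}, this is \eqref{eq:second}.

\Part{3} We check that the alternatives belong to $\mathbf P_1(\eps,\ell)$ with prior probability at least $1-3\varsigma$. In both cases $f$ integrates to one and lies in $[1/2,3/2]$. For $z,z'$ on the same side of the boundary,
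\[
|f(z)-f(z')|~\le~C\eps\min\{1,|z-z'|/h\}~\le~Cc_*|z-z'|^s,
\]
where we used $h\le\ell$ in Part 1 and $h\le w$ in Part 2. Thus Assumption \ref{ass:density} holds for small $c_*$.

The jump is nonnegative everywhere. In Part 1 it equals $2\eps$ over at least three quarters of $W_j$. In Part 2 the same is true over each cube in $W_j$ with $\rho(\theta)=1$. By Markov's inequality, at least two thirds of these cubes have $\rho(\theta)=1$, except with probability $3\varsigma$. In that event, \eqref{eq:alt} holds with $V=W_j\times[(1-\ell)/2,(1+\ell)/2]$.

\Part{4} Let $\bar\Lambda=M^{-1}\sum_j\Lambda_j$, and write the right-hand side of \eqref{eq:second} as $t\log(e/\ell)$, with $t=Cc_*^2\le1/2$. By independence,
\[
E[(\bar\Lambda-1)^2]~\le~(4\ell)^m\{(e/\ell)^t-1\}~\le~Ct .
\]
The average power of $\phi$ under the mixture of the alternative priors is therefore at most $\alpha+Cc_*+o(1)$. By Part 3, its infimum over $\mathbf P_1(\eps,\ell)$ is at most $\alpha+Cc_*+o(1)+3\varsigma$. This is at most $\alpha+\xi$ for small $c_*$.
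\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:scales}
Let $n$ be large, $\ell\in[\ell_n,1]$, $h=h_n(\ell)$, and $\Delta=\max\{h,\delta_n\}$. Then {\rm(a)} $\Delta\le\ell_n$; {\rm(b)} $nh\ell^m\ge1/h$; {\rm(c)} $h^s\Delta\le h$; and {\rm(d)} if $h<\delta_n$, then $\ell\ge\delta_n^{1/\beta}$ and $d\ge3$.
\end{lemma}

\begin{proof}
We have $\delta_n\le n^{-1/d}\le\ell_n$. At $h=\ell_n$, the left-hand side of \eqref{eq:h} is at least $\log n\ge\log(e/\ell)$. This proves (a). Part (b) follows from \eqref{eq:h} and $2s\ge1$.

Part (c) is clear if $h\ge\delta_n$. Otherwise, \eqref{eq:h} and $n\le\delta_n^{-d}$ give $\delta_n^{2d+1}\le h^{2s+d+2}$. Hence $\delta_n\le h^{1/2}$ and $h^s\delta_n\le h$.

For (d), part (b) gives $\ell^m\ge1/(n\delta_n)=\delta_n^{m/\beta}$. It also gives $h\ge n^{-1/2}$, which is incompatible with $h<\delta_n$ when $d=2$.
\end{proof}

\begin{lemma}\label{lem:layer}
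Let $n\ge C$ and $\ell\in[C\ell_n,1/2]$, and take a design in $\mathbf P_1(\eps,\ell)$ with $J\ge0$ on $\B\cap2V$. With probability at least $1-\xi/2$, Step 1 produces a layer with indices $\ell'\in[c\ell,\ell]$ and $K\le C$ that has the following properties. Write $h=h_n(\ell')$ and $\Delta=\max\{h,\delta_n\}$, let $2hr^m$ be the common volume of its cells, and let $U=(\ell'/r)^m$.
\begin{enumerate}[{\rm (a)}]
\item $\min\{1,nhr^m\}\asymp(h/\Delta)^d$.
\item The layer has at most $CU\Delta/h$ cells, and at most $CU$ of them meet $\B$.
\item The cells that meet $\B$ satisfy $A_QB_Q\ge\eps g_Q-C\kappa$, where $g_Q\ge0$ and $\sum_Qg_Q\ge cU$.
\end{enumerate}
If $J\le0$ on $\B\cap2V$, the same holds with $-A_QB_Q$ in {\rm(c)}.
\end{lemma}

\begin{proof}
We treat $J\ge0$, as the other sign is symmetric. By Lemma \ref{lem:scales}(a), we can make $\Delta/\ell'$ smaller than any given constant by enlarging the lower bound on $\ell/\ell_n$.

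\Part{1} Consider case (a) of Assumption \ref{ass:shape}. Here $r=h$ and $nh^d=(h/\delta_n)^d$, which proves (a).

The relative isoperimetric inequality states that a set filling a fraction between $1/R$ and $1-1/R$ of a ball of radius $t$ has perimeter at least $ct^m$ in that ball (Maggi, 2012, Proposition 12.37). The perimeter is at most the $\mathcal H^m$-measure of the topological boundary. As in Lemma A.3 of BCR, it follows that $\B$ has measure at least $ct^m$ in every ball of radius $t$ that is centered on $\B$ and contained in $\Z$. Combining this with the upper bound on the measure gives a \emph{covering bound}. If such a ball has radius $2t$ and $t'\le t$, then the part of $\B$ in the concentric ball of radius $t$ is covered by $C(t/t')^m$ balls of radius $t'$.

Choose a dyadic $\ell'\asymp\ell$ small enough that all points within distance $20\sqrt d\,\ell'$ of $V$ lie in the interior of $2V$. Some dyadic cube $V'$ of side $\ell'$ contains a part $F$ of $\{b\in\B\cap V:J(b)\ge\eps\}$ with $\mathcal H^m(F)\ge c\ell^m$. We use the layers attached to $V'$. Each of their cells lies within distance $K\Delta$ of $\B$. For any constant $K$, the covering bound at radii $K\Delta$ and $h$ therefore gives (b).

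Suppose that a cell $Q\subset3V'$ contains $b\in\B$. Let $D_Q$ be the treated fraction of the volume of $Q^+$ minus that of $Q^-$. On $Q$,
\[
f=f_0(b)+J(b)\,T+O(\kappa),\qquad(2T-1)f=-f_0(b)+\{f_0(b)+f_1(b)\}\,T+O(\kappa).
\]
Integrate these expressions over $Q^+$ and over $Q^-$, and subtract. Since $Q$ has probability of order $h^d$ and $J(b)\ge0$, we obtain
\begin{equation}\label{eq:AB}
A_QB_Q~\ge~c\,J(b)\,D_Q^2-C\kappa .
\end{equation}

Now fix $b_0\in F$ and consider the ball of radius $C_1h$ around it, where $C_1$ is a large constant. Each label meets at least $cC_1^d$ grid cubes in this ball. By the covering bound, at most $CC_1^m$ of those cubes meet $\B$. For large $C_1$, one of them is entirely treated and another is entirely untreated. Join the two by a path of at most $CC_1$ adjacent cubes. Two consecutive cubes on the path form a cell with $|D_Q|\ge c$. This cell meets $\B$ and lies within distance $C_2h$ of $b_0$, for a constant $C_2$. In it, $J\ge\eps-C\kappa$, so \eqref{eq:AB} gives $A_QB_Q\ge c\eps-C\kappa$.

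A maximal $3C_2h$-separated subset of $F$ has at least $cU$ points, by the upper bound on the measure of $\B$. The cells attached to these points are distinct. Take $K\ge2C_2$. The cell attached to $b_0$ is selected whenever the ball of radius $K\Delta/2$ around $b_0$ contains pilot observations of both labels. Since $n\Delta^d\ge1$, this fails with probability at most $2e^{-cK^d}$, which is below $\xi/4$ for a large constant $K$. By Markov's inequality, at least half of the cells are selected with probability at least $1-\xi/2$. One of the $2d$ tilings contains a fraction $1/(2d)$ of the selected cells. Set $g_Q=c$ for those cells and $g_Q=0$ for the others. Then \eqref{eq:AB} gives (c).

\Part{2} Consider case (b) of Assumption \ref{ass:shape}. If $h\ge\delta_n$, then $r\asymp\min\{h^{1/\beta},\ell'\}$, and $nhr^m\ge c$ by Lemma \ref{lem:scales}(b). If $h<\delta_n$, then $r\asymp\delta_n^{1/\beta}h/\delta_n$ by Lemma \ref{lem:scales}(d), and $nhr^m\asymp(h/\delta_n)^d$. This proves (a).

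Regard $J$, $f_0$, and $f_1$ as functions of $x$. Since $\gamma$ is Lipschitz, \eqref{eq:alt} provides a dyadic cube $W$ of side $\ell'\asymp\ell$ such that $J\ge0$ on $W$, and $J\ge\eps$ on a fraction at least $c$ of $W$. Let $e=\gamma-\hat\gamma$. We first show that, with probability at least $1-\exp(-1/h)$,
\begin{equation}\label{eq:pilot}
\avg_W|e|~\le~C\Delta .
\end{equation}

The unit $\beta$-H\"older ball on $[0,1]^m$ has a $t$-net in the uniform norm with log-cardinality at most $Ct^{-m/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Subtract the Taylor polynomial at a corner of $W$, discretize its coefficients, and rescale the remainder. This gives a $\Delta$-net of $\Gamma_\beta$ on $W$ with log-cardinality at most
\[
C\{(\ell')^m\Delta^{-m/\beta}+1+\log(1/\Delta)\}~\le~Cn\Delta(\ell')^m,
\]
by $\Delta\ge\delta_n$ and Lemma \ref{lem:scales}(b).

Almost surely, $\hat\gamma$ classifies the pilot sample correctly. If $\gamma'$ is a net element within $\Delta$ of $\hat\gamma$ on $W$, then no pilot observation lies in
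\[
\{(x,y):x\in W,\ \gamma(x)<y<\gamma'(x)-\Delta\ \text{ or }\ \gamma'(x)+\Delta<y<\gamma(x)\}.
\]
If $\avg_W|e|>(C_3+2)\Delta$, this set has volume at least $C_3\Delta(\ell')^m$. For large $C_3$, a union bound over the net shows that this has probability at most $\exp(-n\Delta(\ell')^m)\le\exp(-1/h)$. This proves \eqref{eq:pilot}, which we now assume.

On a dyadic subcube $W'\subset W$ of side $w$, the Lipschitz constant of $e$ is at most $Cw^{-1}(\avg_{W'}|e|+w^\beta)$. For $\beta=1$ this is immediate. For $\beta>1$ it follows from Taylor's theorem and the equivalence of norms on polynomials of a fixed degree. Since $w^\beta\le\Delta$ and $r\le wh/\Delta$, the oscillations $o_D$ of $e$ over the $U$ cubes $D$ satisfy $\sum_Do_D\le ChU$. At most $3+o_D/h$ of the cells \eqref{eq:cell} over $D$ meet $\B$. This proves (b), even when the two parities are counted together.

Let $\lambda_j(x)=\max\{0,1-|e(x)/h-j|\}$. In the cell \eqref{eq:cell}, match $(x,y)\in Q^-$ with $(x,y+h)\in Q^+$. For given $x$, the two points have different labels for a set of $y$ of length $h\lambda_j(x)$. Hence, with $p_Q=P(Z_i\in Q)/(hr^m)\asymp1$,
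\[
p_QA_Q=\avg_D\{(f_0+f_1)\lambda_j\}+O(\kappa),\qquad p_QB_Q=\avg_D\{J\lambda_j\}+O(\kappa).
\]
Let $F=\{x\in W:J(x)\ge\eps,\ |e(x)|\le(K-1)\Delta\}$. The last display gives $A_QB_Q\ge\eps g_Q-C\kappa$, with $g_Q=c\,(\avg_D\lambda_j\one_F)^2$.

By \eqref{eq:pilot}, $F$ fills a fraction at least $c$ of $W$ when $K$ is a large constant. For $x\in F$ we have $\sum_j\lambda_j(x)=1$, and every cell with $\lambda_j(x)>0$ is selected and meets $\B$. The numbers $\avg_D\lambda_j\one_F$ therefore sum to at least $cU$ over at most $CU$ cells. By the Cauchy--Schwarz inequality, $\sum_Qg_Q\ge cU$. One parity carries at least half of this sum, which proves (c).
\end{proof}

\begin{lemma}\label{lem:block}
Let $m\ge2$. There are constants $\nu_0>0$ and $C$, depending only on $m$ and $\varsigma$, such that for $\nu\le\nu_0$, $\eta\le1/2$, and $0\le\eps\le1/(2\sup|\psi|)$,
\[
\int\Big(\frac{d\mathsf Q_\eps}{d\mathsf Q_0}-1\Big)^2d\mathsf Q_0~\le~C\,(\eps^2\eta^{d+2}+\eps^4\eta^{d+1}).
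\]
\end{lemma}

\begin{proof}
Part 1 fixes notation. Parts 2 and 3 develop two ways of simplifying a function of $\theta$ without changing its posterior mean. Parts 4 and 5 apply them to the linear term of the likelihood ratio, and Part 6 concludes.

\Part{1} Under $\mathsf Q_0$, the locations of the points are independent of $\theta$. Suppose that there are $k\ge1$ points $(x_i,y_i)$, and fix distinct $x_1,\dots,x_k$. Write
\[
t_i=y_i-G_\theta(x_i),\qquad\tau_i=t_i/\eta,\qquad\sigma_i=\operatorname{sign}(t_i),\qquad\chi_i=\chi(x_i),\qquad\bar\chi_i=\bar\chi(x_i).
\]
The likelihood ratio given $\theta$ is $\Lambda=\prod_i\{1+\eps\rho\chi_i\psi(\tau_i)\}$. The likelihood ratio of the observed data is $E[\Lambda\mid\sigma]$, where $E$ integrates over $\theta$ with the locations fixed. For a function $F$ of $(\theta,y)$, define the seminorm
\[
\N(F)^2=\int_{[-1,1]^k}E\big[(E[F\mid\sigma])^2\big]\,dy .
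\]
The quantity to be bounded is
\begin{equation}\label{eq:chi}
\sum_{k\ge1}e^{-2\nu}\frac{\nu^k}{k!}\int\N(\Lambda-1)^2\,dx_1\cdots dx_k .
\end{equation}

For a polynomial $P=\sum_ap_ax^a$, let $\|P\|=\sum_a|p_a|/c_a^2$. This norm is submultiplicative and dominates $|P|$ on $[0,1]^m$. To \emph{move $\theta$ by $P$} means to add $p_a/c_a$ to each $\theta_a$, and $\partial_P$ denotes the derivative in this direction. Then
\begin{equation}\label{eq:deriv}
\partial_Pt_i=\bar\chi_iP(x_i),\qquad|\partial_{P_1}\cdots\partial_{P_j}\rho|\le C\|P_1\|\cdots\|P_j\|\quad(j\le m+1).
\end{equation}
Let $\Theta_0\subset\Theta_1\subset\Theta$ be the sets on which every $|\theta_a|$ is at most $1-c_a/2$, $1-c_a/4$, and $1$, respectively. The function $\rho$ vanishes outside $\Theta_0$. A move with $\|P\|\le1/4$ takes $\Theta_0$ into $\Theta_1$ and $\Theta_1$ into $\Theta$. A move alters only finitely many coordinates. Consequently, given the affine subspace through $\theta$ spanned by finitely many directions, $\theta$ is uniform on the intersection of that subspace with $\Theta$.

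Let $P_i$ be the polynomials of Lemma \ref{lem:interp}, which satisfy $P_i(x_j)=\one\{i=j\}$. Put
\begin{equation}\label{eq:Omega}
\Omega_i=\min\{1,\eta\|P_i\|\}^{2m},\qquad L_i=1+\sum_{j<l,\ j,l\ne i}\log^+\frac1{|x_j-x_l|}.
\end{equation}
Call $F$ \emph{negligible} if $\N(F)^2\le C^k\eta^3\sum_i\Omega_iL_i$. A sum of $C^k$ negligible terms is negligible, with a larger $C$.

\Part{2} A \emph{weight} is one of the functions $\rho^j$, with $1\le j\le k$, or $\partial_P\rho$, with $\|P\|\le C$. A function $H(\tau)$, which may depend on the $x_i$, is \emph{cancelling on} $A\subset\{1,\dots,k\}$ if the following conditions hold.
\begin{enumerate}[(i)]
\item $|H|\le C^k$, and $H$ vanishes unless $|\tau_i|\le1$ for all $i\in A$.
\item There is a nonempty $I\subset A$, with $\bar\chi_i=1$ for $i\in I$, such that the following is true for every fixed $\tau_{I^c}$. On each orthant of $\mathbb R^I$, the function $H$ integrates to zero against every polynomial in $\tau_I$ of degree less than $m$.
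\end{enumerate}
We claim that, for any weight $g$ and any such $H$,
\begin{equation}\label{eq:cancel}
\N(gH)^2~\le~C^k\,\N\big(\one\{\theta\in\Theta_1,\,H\ne0\}\big)^2\sum_{i\in I}\Omega_i~\le~C^k\eta^{|A|}\sum_{i\in I}\Omega_i .
\end{equation}
The second inequality follows from Jensen's inequality and (i), on integrating over $y$ first.

For the first inequality, let $M=\sum_{i\in I}\|P_i\|$. It is immediate if $\eta M>1/4$, so suppose that $\eta M\le1/4$. On each affine subspace spanned by the directions $\{P_i\}_{i\in I}$, the variables $t_I$ are affine coordinates and $t_{I^c}$ is constant. Let $\theta^0$ be the point of the subspace with $t_I=0$. Let $\tilde g$ be the Taylor polynomial of $g$ in $t_I$, of degree $m-1$, at $\theta^0$.

If $\theta^0\notin\Theta_0$, then $\tilde g=0$. If $\theta^0\in\Theta_0$, the whole box $\max_{i\in I}|t_i|\le\eta$ lies in $\Theta_1$. Within the subspace, the labels are determined by the orthant of $t_I$. In both cases, (ii) therefore gives $E[\tilde gH\mid\sigma]=0$. By \eqref{eq:deriv},
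\[
|(g-\tilde g)H|~\le~C^k(\eta M)^m\,\one\{\theta\in\Theta_1,\,H\ne0\},
\]
and \eqref{eq:cancel} follows. In particular, $\eta gH$ is always negligible, and $gH$ is negligible when $|A|\ge3$.

\Part{3} Fix a smooth $\omega:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\omega(0)=1$. Let $\|P\|\le C$, and let $H$ be a Lipschitz function of $\tau_A$ such that $H$ and $\eta\partial_PH$ are cancelling on $A$. Suppose that $H$ vanishes on $\{\tau_i=0\}$ for every $i\in A$ with $\partial_Pt_i\ne0$. Set
\[
\Pi=\prod_{l\notin A}\{1-\omega(\tau_l)\}=\sum_{S\subset A^c}(-1)^{|S|}\omega_S,\qquad\omega_S=\prod_{l\in S}\omega(\tau_l).
\]
On a line in the direction $P$, the points of $\Theta$ with given labels form an interval, and $\rho H\Pi$ vanishes at both of its endpoints. Hence the function
\[
\eta\partial_P(\rho H\Pi)~=~\eta(\partial_P\rho)H\Pi+\sum_{S\subset A^c}(-1)^{|S|}\rho\,\eta\partial_P(H\omega_S)
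\]
has conditional mean zero given $\sigma$. The first term on the right is negligible by Part 2. Each $\eta\partial_P(H\omega_S)$ is a sum of two functions that are cancelling on $A\cup S$, so the terms with $|A|+|S|\ge3$ are negligible too. We conclude that
\begin{align}
&\rho\,\eta\partial_PH\quad\text{is negligible if }|A|=2,\label{eq:ibp2}\\
&\rho\,\eta\partial_PH-\sum_{j\notin A}\rho\,\eta\partial_P\{H\omega(\tau_j)\}\quad\text{is negligible if }|A|=1.\label{eq:ibp1}
\end{align}

\Part{4} In this part and the next, we show that $\sum_i\rho\chi_i\psi(\tau_i)$ is negligible. Let $\Psi_1(t)=\int_0^t\Psi$. By \eqref{eq:Psi} and integration by parts, the functions $\psi$, $\Psi$, and $\Psi_1$ are supported in $[-1,1]$, and their moments of order less than $m$ vanish on each half-line. Recall that $\bar\chi_i=1$ whenever $\chi_i\ne0$.

Apply \eqref{eq:ibp1} with $P=1$ and $H=\chi_i\Psi(\tau_i)$. Up to a negligible term, $\sum_i\rho\chi_i\psi(\tau_i)$ equals
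\[
\sum_{i\ne j}\rho\chi_iD_{ij},\qquad D_{ij}=\psi(\tau_i)\omega(\tau_j)+\bar\chi_j\Psi(\tau_i)\omega'(\tau_j).
\]

We next replace $\chi_i$ by the symmetric coefficient $\chi_{ij}=\min\{\chi_i,\chi_j\}$. Suppose that $\chi_i>\chi_{ij}$. Since $\chi$ is Lipschitz, there is an affine $P$ with $P(x_i)=\chi_i-\chi_{ij}$, $P(x_j)=0$, and $\|P\|\le C$. The function $H=\Psi(\tau_i)\omega(\tau_j)+\bar\chi_j\Psi_1(\tau_i)\omega'(\tau_j)$ vanishes on $\{\tau_i=0\}$ and satisfies $\eta\partial_PH=(\chi_i-\chi_{ij})D_{ij}$. By \eqref{eq:ibp2}, $\rho(\chi_i-\chi_{ij})D_{ij}$ is negligible.

It remains to treat $\rho\chi_{ij}D_{ij}$ when $\chi_{ij}>0$, in which case $\bar\chi_i=\bar\chi_j=1$. We first consider opposite labels. Define
\[
H=\one\{\tau_i\tau_j<0\}\,\big\{\Psi(\tau_i)\omega(\tau_j)+\Psi(\tau_j)\omega(\tau_i)-\Psi(\tau_i-\tau_j)\big\}.
\]
Because $\Psi$ is even and $\Psi(0)=0$, the expression in braces vanishes on both axes. Thus $H$ is Lipschitz and vanishes on the axes. A move by a constant polynomial leaves $\tau_i-\tau_j$ unchanged, so for $P=1$,
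\[
\eta\partial_PH=\one\{\sigma_i\ne\sigma_j\}(D_{ij}+D_{ji}).
\]
This function is cancelling on $\{i,j\}$, with $I=\{i,j\}$. The same is true of $H$. Indeed, $\Psi(\tau_i-\tau_j)=\Psi(|\tau_i|+|\tau_j|)$ when the labels are opposite, and for $p+p'<m$,
\[
\int_0^\infty\!\!\int_0^\infty\Psi(t+t')\,t^p(t')^{p'}\,dt\,dt'=\frac{p!\,p'!}{(p+p'+1)!}\int_0^1\Psi(t)\,t^{p+p'+1}dt=0 .
\]
By \eqref{eq:ibp2}, $\rho\chi_{ij}\one\{\sigma_i\ne\sigma_j\}(D_{ij}+D_{ji})$ is negligible.

\Part{5} We now consider equal labels. The function $\chi_{ij}D_{ij}\one\{\sigma_i=\sigma_j\}$ is cancelling on $\{i,j\}$, with $I=\{i\}$. By the first inequality in \eqref{eq:cancel}, it suffices to show that
\begin{equation}\label{eq:spread}
\N(\one_{\mathcal E})^2\le C^k\eta^3L_i,\qquad\text{where}\quad\mathcal E=\{\theta\in\Theta_1,\ |t_i|\le\eta,\ |t_j|\le\eta,\ \sigma_i=\sigma_j\}.
\end{equation}
The event $\mathcal E$ has measure of order $\eta^2$. The extra factor $\eta$ arises because the labels do not reveal that the pair is next to the boundary.

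Let $\mathcal E'\subset\mathcal E$, and condition on the line through $\theta$ in a fixed direction as well as on $\sigma$. Then $\theta$ is uniform on a segment. Let $\lambda$ be the length of the range of $t_j$ on this segment. The conditional probability of $\mathcal E'$ is at most $2\eta/\lambda$, so Jensen's inequality gives
\begin{equation}\label{eq:line}
\N(\one_{\mathcal E'})^2~\le~\int E[\one_{\mathcal E'}\,2\eta/\lambda]\,dy .
\end{equation}

Let $t_*=\min\{1,\min_{l\ne i,j}|t_l|\}$. Let $P_*$ be the positive multiple of $\prod_{l\ne i,j}|x-x_l|^2$ with $\|P_*\|=1$, and let $q_0=P_*(x_j)\in(0,1)$. By submultiplicativity of the norm, $\log(1/q_0)\le CkL_i$.

For $\mathcal E'=\mathcal E\cap\{t_*>q_0\}$, use the constant direction. Moving $\theta$ by the constant $\sigma_ju$, with $0\le u\le t_*/(4\|1\|)$, keeps it in $\Theta$. The move takes $t_i$ and $t_j$ away from zero and is too small to change any other label. Thus $\lambda\ge ct_*$. Now use $1/t_*\le1+\sum_{l\ne i,j}1/|t_l|$ and integrate over $y$ first. The right-hand side of \eqref{eq:line} is at most $C^k\eta^3\{1+\log(1/q_0)\}$.

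For $\mathcal E'=\mathcal E\cap\{t_*\le q_0\}$, use the direction $P_*$. Moving $\theta$ by $\sigma_juP_*$, with $0\le u\le1/4$, keeps it in $\Theta$. The move takes $t_i$ and $t_j$ away from zero and fixes every other $t_l$. Thus $\lambda\ge q_0/4$. For each $\theta$, the set of $y$ for which $\mathcal E'$ occurs has measure at most $C^k\eta^2q_0$. The right-hand side of \eqref{eq:line} is at most $C^k\eta^3$.

Adding the two bounds proves \eqref{eq:spread}.

\Part{6} Expand the likelihood ratio as
\[
\Lambda-1~=~\eps\sum_i\rho\chi_i\psi(\tau_i)+\sum_{|A|\ge2}\eps^{|A|}\rho^{|A|}\prod_{i\in A}\chi_i\psi(\tau_i).
\]
The first sum is negligible by Parts 4 and 5. Each nonzero product in the second sum is cancelling on $A$, so \eqref{eq:cancel} applies to it. Hence
\[
\N(\Lambda-1)^2~\le~C^k(\eps^2\eta^3+\eps^4\eta^2)\sum_i\Omega_iL_i .
\]
By Lemma \ref{lem:interp}, \eqref{eq:chi} is at most $(\eps^2\eta^{m+3}+\eps^4\eta^{m+2})\sum_{k\ge1}(C\nu k)^k/k!$. Since $k^k/k!\le e^k$, the series is bounded when $\nu$ is small. As $m=d-1$, this proves the lemma.
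\end{proof}

\begin{lemma}\label{lem:interp}
Let $m\ge2$. For distinct $x_1,\dots,x_k\in[0,1]^m$, one can choose polynomials $P_i$ with $P_i(x_j)=\one\{i=j\}$ so that the quantities in \eqref{eq:Omega} satisfy
\[
\int\Omega_iL_i\,dx_1\cdots dx_k~\le~(Ck)^k\eta^m .
\]
\end{lemma}

\begin{proof}
Fix $x_i$, and let $v_1,\dots,v_{k-1}$ be the differences $x_j-x_i$ for $j\ne i$. Put $r_l=|v_l|/\sqrt m\le1$. For $0<|v|\le\sqrt m$, the affine function $1-\langle x-x_i,v\rangle/|v|^2$ has norm at most $C/|v|$. It equals one at $x_i$ and vanishes on the hyperplane through $x_i+v$ orthogonal to $v$. The product of these factors over $v=v_1,\dots,v_{k-1}$ is a first candidate for $P_i$. We use the identity
\begin{equation}\label{eq:radial}
\int_0^\infty\min\{1,\eta Y/r\}^{2m}\,r^{m-1}dr=(2/m)(\eta Y)^m .
\end{equation}
If $k=1$, then $\Omega_i\le C\eta^{2m}$. If $k=2$, the claim follows from \eqref{eq:radial} with $Y=C$. In both cases $L_i=1$.

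Let $k\ge3$. At the cost of a factor $k^2$, assume that $v_1$ is the shortest vector and $v_2$ is the second shortest. Let $\vartheta_{jl}$ be the angle between $v_j$ and $v_l$. The point $v$ nearest the origin on the line through $v_1$ and $v_2$ satisfies
\[
|v|=\frac{|v_1||v_2|\sin\vartheta_{12}}{|v_1-v_2|}\ge\frac{|v_1|\sin\vartheta_{12}}{2}.
\]
If $v\ne0$, its factor vanishes at both $x_i+v_1$ and $x_i+v_2$. Using it in place of the first two factors gives a second candidate. Let $P_i$ be the candidate with the smaller norm. Then
\[
\|P_i\|~\le~\frac{C^k}{r_1r_2\cdots r_{k-1}}\min\Big\{1,\frac{r_2}{\sin\vartheta_{12}}\Big\}.
\]
We have $\min\{1,t\}\le t^{1/(2m)}$ and $r_2\le\prod_{l\ge2}r_l^{1/k}$. It follows that $\|P_i\|\le Y/r_1$, where
\[
Y^m=C^k(\sin\vartheta_{12})^{-1/2}\prod_{l\ge2}r_l^{-m+1/(2k)} .
\]
Also, $|v_j-v_l|\ge r_l\sin\vartheta_{jl}$, and so
\[
L_i~\le~1+\sum_{j<l}\{\log(1/r_l)+\log(1/\sin\vartheta_{jl})\}.
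\]
Neither $Y$ nor this bound involves $r_1$.

Now drop the ordering constraints and integrate in polar coordinates. By \eqref{eq:radial}, the integral over $r_1$ contributes $C\eta^mY^m$. Each other radius contributes $\int_0^1r^{-1+1/(2k)}dr=2k$, or $4k^2$ if it carries the logarithm. The angular integrals are at most $C^k$ by H\"older's inequality, because $(\sin\vartheta)^{-3/4}$ is integrable on the unit sphere of $\mathbb R^m$ when $m\ge2$. Absorbing fixed powers of $k$ into $C^k$ gives the bound $(Ck)^k\eta^m$.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Armstrong, T. B., and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item Bertanha, M., and M. J. Moreira (2020). Impossible inference in econometrics: Theory and applications. \emph{Journal of Econometrics} 218, 247--270.
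\item Bickel, P. J., and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Bugni, F. A., and I. A. Canay (2021). Testing continuity of a density via $g$-order statistics in the regression discontinuity design. \emph{Journal of Econometrics} 221, 138--159.
\item Bugni, F. A., I. A. Canay, and D. Kim (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.
\item Bugni, F. A., F. Crippa, and D. Restrepo (2026). Manipulation testing in boundary discontinuity designs. arXiv:2609.00350.
\item Cattaneo, M. D., M. Jansson, and X. Ma (2020). Simple local polynomial density estimators. \emph{Journal of the American Statistical Association} 115, 1449--1455.
\item Cattaneo, M. D., R. Titiunik, and R. Yu (2025). Boundary discontinuity designs: Theory and practice. arXiv:2511.06474.
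\item Chen, X., and W. Y. Gao (2026). Thin sets are not equally thin: Minimax learning of submanifold integrals. arXiv:2507.12673.
\item Crippa, F. (2025). Manipulation test for multidimensional RDD. arXiv:2402.10836.
\item D\"umbgen, L., and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29, 124--152.
\item Firmin, W. T. (2026). Testing density discontinuity using spacings. arXiv:2611.16199.
\item Gunsilius, F., and D. Van Dijcke (2023). Free discontinuity regression. Working paper.
\item Ingster, Yu. I., and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kamat, V. (2018). On nonparametric inference in the regression discontinuity design. \emph{Econometric Theory} 34, 694--703.
\item Korostelev, A. P., and A. B. Tsybakov (1993). \emph{Minimax Theory of Image Reconstruction}. Springer.
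\item Lee, D. S. (2008). Randomized experiments from non-random selection in U.S. House elections. \emph{Journal of Econometrics} 142, 675--697.
\item Maggi, F. (2012). \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press.
\item Mammen, E., and A. B. Tsybakov (1995). Asymptotical minimax recovery of sets with smooth boundaries. \emph{Annals of Statistics} 23, 502--524.
\item McCrary, J. (2008). Manipulation of the running variable in the regression discontinuity design: A density test. \emph{Journal of Econometrics} 142, 698--714.
\item Narita, Y., and K. Yata (2021). Algorithm as experiment: Machine learning, market design, and policy eligibility rules. arXiv:2104.12909.
\item Porter, J., and P. Yu (2015). Regression discontinuity designs with unknown discontinuity points: Testing and estimation. \emph{Journal of Econometrics} 189, 132--147.
\item Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.
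\item Samiahulin, A. (2026). Global testing in multivariate regression discontinuity designs. arXiv:2602.03819.
\item van der Vaart, A. W., and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\end{list}
\end{small}

\end{document}
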